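# ADMM with Inner BFGS Steps Is Nearly Optimal among Deterministic Methods for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the alternating direction method of multipliers (ADMM) is used to minimize $g(Ax)$, each iteration solves a linear system with the $n\times n$ matrix $M=A^\top A$. Gu and Yamashita proposed to learn $M^{-1}$ by the BFGS update, so that only products with $A$ and $A^\top$ are needed. We determine the cost of this idea for each individual spectrum, up to one logarithmic factor.

Deal the ordered eigenvalues of $M$ into $K$ piles like cards, where $2\le K\le n$. Let $\mathcal C_K$ be the sum over the piles of the worst-case number of conjugate gradient steps needed to halve the error. We solve the linear systems by full-memory BFGS steps with exact line searches and never reset the matrix. In exact arithmetic, this reproduces $K$ iterations of the exact ADMM to relative accuracy $\epsilon$ with $O(\mathcal C_K\log(\kappa K/\epsilon))$ products, where $\kappa$ bounds the condition number of $M$. The bound holds for every closed convex $g$ for which a KKT point exists. Conversely, every deterministic method needs $\mathcal C_K/2-1$ products on some weighted least squares problem with the same spectrum that the exact ADMM solves in $O(K)$ iterations.

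**Keywords:** alternating direction method, BFGS update, Krylov subspace recycling, oracle complexity, convex optimization.

## 1 Introduction

We study the convex optimization problem

$$
\text{minimize}\quad g(y)\qquad\text{subject to}\quad Ax-y=0,\quad x\in\mathbb R^n,\ y\in\mathbb R^m, \tag{1.1}
$$

where $g:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is closed, proper and convex. With a penalty parameter $\beta>0$, the ADMM of Gabay and Mercier [10] and Glowinski and Marrocco [12] reads

$$
\begin{aligned}
x^{k+1}&=\arg\min_x\|Ax-y^k-\lambda^k/\beta\|^2, &&\text{(1.2a)}\\
y^{k+1}&=\operatorname{prox}_{g/\beta}(Ax^{k+1}-\lambda^k/\beta), &&\text{(1.2b)}\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}-y^{k+1}). &&\text{(1.2c)}
\end{aligned}
$$

We call (1.2) the exact ADMM. Step (1.2a) is a linear system with the constant matrix $M=A^\top A$.

Gu and Yamashita [14, 15] replaced (1.2a) by a quasi-Newton step whose matrix is updated by BFGS. In [14] they treated the following two problems:

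$$
\text{Problem 1:}\quad \min_x\ \sum_{i=1}^N f_i(A_ix),\qquad\qquad
\text{Problem 2:}\quad \min\Big\{\sum_{i=1}^N f_i(x_i)\ \Big|\ \sum_{i=1}^N A_ix_i=b\Big\}.
$$

Both can be written as (1.1). They proved convergence under a summability condition on the matrices, which holds if the updates eventually stop. In their experiments the iteration counts were often close to those of the exact ADMM. This raises two questions. For which matrices can learning make the linear systems nearly free? And could any other use of matrix–vector products do substantially better than BFGS?

The known results depend on summaries of the spectrum. Optimal complexities are known in terms of $\|A\|$ or the condition number [17, 21, 23, 24]. Few large eigenvalues can be exploited by conjugate gradients [1], by block Krylov methods [3], or by Nyström preconditioning inside ADMM [25]. A matching lower bound for a single linear system is given in [7], and bounds in terms of Schatten norms for bilinear problems in [16]. For a single system, potential theory describes the effect of the whole eigenvalue distribution on conjugate gradients [2]. For a sequence of systems, carrying Krylov or BFGS information forward is an established technique [9, 13, 18]. We know of no earlier result showing that this technique is nearly optimal for every spectrum.

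Our answer uses the following quantity. For a nonempty finite set $F\subset(0,\infty)$, let

$$
\operatorname{cg}(F)=\min\Big\{\deg\rho\ \Big|\ \rho \text{ a real polynomial},\ \rho(0)=1,\ \max_{F}|\rho|\le\tfrac12\Big\}.
$$

This is the worst-case number of conjugate gradient steps that halve the error on a matrix with eigenvalues $F$. It does not change when $F$ is rescaled. Let $\Gamma=(\gamma_1\le\dots\le\gamma_n)$ list the eigenvalues of $M\succ0$ with multiplicity. For $1\le K\le n$, define the piles $\Gamma_j$ and the number $\mathcal C_K$ by

$$
\Gamma_j=\{\gamma_j,\gamma_{j+K},\gamma_{j+2K},\dots\},\qquad
\mathcal C_K=\sum_{j=1}^K\operatorname{cg}(\Gamma_j). \tag{1.3}
$$

Clearly $K\le\mathcal C_K\le n$. Our contributions are the following.

1. BFGS with exact line searches, never reset, solves any $K$ successive systems with the matrix $M$ to relative accuracy $\tau$ in $O(\mathcal C_K\log(2\kappa/\tau))$ steps in total (Theorem 3.3). Here $\kappa$ bounds the condition number. The right-hand sides may be chosen adaptively.

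2. The resulting ADMM converges whenever a KKT point exists. It follows the first $K$ iterations of the exact ADMM to relative accuracy $\epsilon$ with $O(\mathcal C_K\log(2\kappa K/\epsilon))$ products (Theorem 3.5).

3. For every spectrum, no deterministic method can save more than a logarithmic factor, even if it knows $g$ and $\Gamma$ in advance (Theorem 4.3). The hard instances are weighted least squares problems with $m\ge4n$ rows.

Throughout, arithmetic is exact, and the cost is the number of multiplications by $A$ or $A^\top$. The upper bounds concern full-memory BFGS with an inner loop. They make no claim about L-BFGS or about the one-step algorithms of [14]. The lower bound does apply to those algorithms, but not to randomized methods.

Section 2 states the algorithm and Section 3 proves the upper bounds. Section 4 proves the lower bound and gives examples. Section 5 concludes.

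## 2 ADMM with inner BFGS steps for two convex optimization problems

### 2.1 Solving the $x$-subproblems via the BFGS update

**Assumption 2.1.** Numbers $\xi>0$ and $\kappa\ge1$ are known such that $(\xi/\kappa)I\preceq M\preceq\xi I$.

Our bounds depend on $\kappa$ only through its logarithm, so rough estimates suffice. As in [14], the initial matrix is $H_0=\xi^{-1}I\preceq M^{-1}$. For a step $s\ne0$ and $l=Ms$, the BFGS update is

$$
H_{\rm next}=\Big(I-\frac{sl^\top}{s^\top l}\Big)H\Big(I-\frac{ls^\top}{s^\top l}\Big)+\frac{ss^\top}{s^\top l}. \tag{2.1}
$$

> **Algorithm 1: a BFGS run for $Mx=v$**
>
> **Input:** a point $x$, a matrix $H$, a right-hand side $v$, a tolerance $\tau\in(0,1)$.
>
> 1. Set $r=r^0=v-Mx$.
> 2. While $\|r\|>\tau\kappa^{-1/2}\|r^0\|$, perform the following *step*:
>    - set $p=Hr$, $s=\dfrac{r^\top p}{p^\top Mp}\,p$ and $l=Ms$;
>    - replace $x$ by $x+s$, $r$ by $r-l$, and $H$ by (2.1).
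>
> **Output:** $x$ and $H$.

Each step uses one multiplication by $A$ and one by $A^\top$. Let $\bar x=M^{-1}v$, let $x_{\rm in}$ be the input point, and write $\|x\|_M=\|Ax\|$. Assumption 2.1 gives

$$
\begin{aligned}
\|x-\bar x\|_M&\le\tau\|x_{\rm in}-\bar x\|_M &&\text{at termination}, &&\text{(2.2a)}\\
\|x-\bar x\|_M&>(\tau/\kappa)\|x_{\rm in}-\bar x\|_M &&\text{before termination}. &&\text{(2.2b)}
\end{aligned}
$$

### 2.2 The algorithm for Problems 1 and 2

For Problem 1, stack the matrices $A_i$ to form $A$ and take $g(y)=\sum_i f_i(y_i)$. For Problem 2, take

$$
A=\begin{bmatrix}A_1\ \cdots\ A_N\\ I\end{bmatrix},\qquad g(y_0,y_1,\dots,y_N)=\iota_{\{b\}}(y_0)+\sum_i f_i(y_i),
$$

where $\iota$ denotes the indicator function. In both cases (1.2b) separates over the blocks.

> **Algorithm 2: ADMM with inner BFGS steps**
>
> **Input:** $x^0\in\mathbb R^n$, $z^0\in\mathbb R^m$, $\beta>0$, tolerances $\tau_k\in(0,1)$.
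>
> Set $H_0=\xi^{-1}I$, $y^0=\operatorname{prox}_{g/\beta}(z^0)$ and $\lambda^0=\beta(y^0-z^0)$. For $k=0,1,\dots$:
>
> 1. Run Algorithm 1 from $(x^k,H_k)$ with $v=A^\top(y^k+\lambda^k/\beta)$ and tolerance $\tau_k$. Call its output $(x^{k+1},H_{k+1})$.
> 2. Compute $y^{k+1}$ and $\lambda^{k+1}$ by (1.2b) and (1.2c).

**Remark 2.2.** The method of [14] takes a single step $s=Hr$ per iteration. Algorithm 2 uses the same update and the same initial matrix, but adds the line search and repeats the step until the residual test holds. The updates are never stopped.

**Remark 2.3.** If $M$ is singular, all residuals and steps lie in the range of $A^\top$, and every $H_k$ leaves this range invariant. Sections 2 and 3 then apply on that subspace, with $\Gamma$ listing the nonzero eigenvalues. The perturbation $M+\delta I$ of [14] is not needed.

## 3 Convergence and complexity of the algorithm

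A long BFGS run certifies a set of numbers on which conjugate gradients are slow. The update removes that set from the spectrum of the preconditioned matrix, up to a bounded error in the eigenvalue counts. We then show that the spectrum can supply only a limited total size of such sets.

### 3.1 Preliminaries

Let $\Theta=\{\theta_1<\dots<\theta_t\}\subset(0,\infty)$ have Lagrange basis polynomials $\ell_1,\dots,\ell_t$. The sign of $\ell_i(0)$ is $(-1)^{i-1}$. Define

$$
\omega(\Theta)=\Big(\sum_{i}|\ell_i(0)|\Big)^{-1}\in(0,1],\qquad q_\Theta=\omega(\Theta)\sum_i(-1)^{i-1}\ell_i .
$$

Then $q_\Theta$ has degree $t-1$, $q_\Theta(0)=1$ and $q_\Theta(\theta_i)=(-1)^{i-1}\omega(\Theta)$. We use the Chebyshev alternation theorem in the following form.

**(A)** Let $F\subset(0,\infty)$ be finite with at least $t$ points. Among polynomials with $\deg\rho\le t-1$ and $\rho(0)=1$, the minimum of $\max_F|\rho|$ is attained by $q_\Theta$ for some $t$-point set $\Theta\subset F$, and it equals $\omega(\Theta)$.

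For a finite union $E\subset\mathbb R$ of nondegenerate compact intervals, let $G_E(z,w)$ be the Green function of the complement of $E$ in the Riemann sphere. We set $G_E(z,w)=0$ for $w\in E$. The following facts are standard [22]. Here $I_\alpha=[-\alpha,\alpha]$.

**(G1)** If $E'\subset E$, then $G_E\le G_{E'}$.

**(G2)** Let $\rho$ be a rational function of degree $d\geq 1$ with $\rho^{-1}(I_\alpha)=E$. Then $G_E(z,w)\le G_{I_\alpha}(\rho(z),\rho(w))$. If $w$ is the only pole of $\rho$, then $G_E(z,w)=G_{I_\alpha}(\rho(z),\infty)/d$.

**(G3)** Let $0\notin E$, and let $\nu$ be the harmonic measure on $E$ seen from $0$. Every polynomial $p$ with $p(0)\ne0$ satisfies the Poisson–Jensen formula
$$
\log|p(0)|=\int\log|p|\,d\nu+(\deg p)\,G_E(0,\infty)-\sum_{p(x)=0}G_E(0,x).
$$

**(G4)** For all real $y$ and all $\alpha>0$,
$$
\frac1\pi\int_0^\pi\log|y-\alpha\cos\varphi|\,d\varphi\ge\log\frac\alpha2 .
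$$

For a symmetric matrix $W$ and an open interval $U$, let $\#(W,U)$ be the number of eigenvalues of $W$ in $U$, counted with multiplicity.

### 3.2 Complexity of successive BFGS runs

The first lemma describes one run. Its starting point is the known equivalence between BFGS with exact line searches and preconditioned conjugate gradients [19].

**Lemma 3.1.** *Let $W=M^{1/2}HM^{1/2}$ satisfy $\kappa^{-1}I\preceq W\preceq I$ at the start of Algorithm 1. Then the run terminates, and the final matrix $W_+=M^{1/2}H_+M^{1/2}$ satisfies the same bounds. If the run takes $t\ge1$ steps, there is a $t$-point set $\Theta\subset[1/\kappa,1]$ such that $\omega(\Theta)>\tau/\kappa$ and*

$$
|\Theta\cap U|+\#(W_+,U)\le\#(W,U)+4\qquad\text{for every open interval }U\subset(0,1). \tag{3.1}
$$

*Proof.* Put $e=M^{1/2}(\bar x-x_{\rm in})$. In these coordinates, one step acts on the current error and matrix $(e',W')$ by

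$$
e'\mapsto Qe',\qquad W'\mapsto QW'Q+I-Q,
$$

where $Q$ is the orthogonal projector onto $(W'e')^\perp$.

Let $\Pi_i$ be the orthogonal projector onto $\mathcal K_i=\operatorname{span}\{We,\dots,W^ie\}$, with $\mathcal K_0=\{0\}$. We claim that after $i$ steps $\dim\mathcal K_i=i$, and the error and matrix are

$$
e_i=(I-\Pi_i)e,\qquad W_i=(I-\Pi_i)W(I-\Pi_i)+\Pi_i. \tag{3.2}
$$

Assume this for $i$, with $e_i\ne0$. The next direction $W_ie_i=(I-\Pi_i)We_i$ lies in $\mathcal K_{i+1}\cap\mathcal K_i^\perp$. It is nonzero because its inner product with $e_i$ is $e_i^\top We_i>0$. Hence $I-Q=\Pi_{i+1}-\Pi_i$, which gives the claim for $i+1$. Termination and the bounds on $W_+=W_t$ follow.

The space $\mathcal L=\operatorname{span}\{e,We,\dots,W^{t-1}e\}$ has dimension $t$, since $W\mathcal L=\mathcal K_t$. Let $J$ be the compression of $W$ to $\mathcal L$, and let $\Theta\subset[1/\kappa,1]$ be its spectrum. We have $q(W)e=q(J)e$ whenever $\deg q\le t-1$. Thus $e$ is cyclic for $J$, and $|\Theta|=t$. By (2.2b) and (3.2),

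$$
(\tau/\kappa)\|e\|<\|e_{t-1}\|\le\|q_\Theta(W)e\|=\|q_\Theta(J)e\|=\omega(\Theta)\|e\|.
$$

It remains to prove (3.1). Let $J'$ and $W^\perp$ be the compressions of $W$ to $\mathcal K_t$ and $\mathcal K_t^\perp$. Since $W\mathcal K_{t-1}\subset\mathcal K_t$, the block $(I-\Pi_t)W\Pi_t$ has rank at most one. So $W-(J'\oplus W^\perp)$ has at most one positive and one negative eigenvalue. Weyl's inequalities give

$$
\#(J',U)+\#(W^\perp,U)\le\#(W,U)+2 .
$$

The space $\mathcal K_{t-1}$ has codimension one in both $\mathcal L$ and $\mathcal K_t$. Applying Cauchy interlacing twice gives $\#(J,U)\le\#(J',U)+2$. Finally, $\#(W_+,U)=\#(W^\perp,U)$ by (3.2), because $1\notin U$. $\square$

The next lemma is the main estimate. It bounds the size of a slow set $\Theta$ in terms of an unrelated set $F$. A point of $\Theta$ in the $b$-th gap of $F$ is charged only $\operatorname{cg}(F)/b$. The averaging in Step 3 is adapted from the proof of the Totik–Widom bound in [5].

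**Lemma 3.2.** *Let $F\subset[1/\kappa,1]$ be finite with $1\in F$, and let $d=\operatorname{cg}(F)$. There are open intervals $U_0,\dots,U_d\subset(0,1)\setminus F$, possibly empty, such that every nonempty finite set $\Theta\subset[1/\kappa,1]$ satisfies*

$$
|\Theta|-1\le d\left[\log\frac{2}{\omega(\Theta)}+(1+\log\kappa)\big(|\Theta\cap U_0|+1\big)+\sum_{b=1}^d\frac{|\Theta\cap U_b|+1}{b}\right]. \tag{3.3}
$$

*Proof.* **Step 1: the intervals.** We choose $\alpha\in(0,1/2]$ and a polynomial $\rho$ of degree $d$ with these properties:

- $\rho(0)=1$, and $\rho$ has simple roots $z_1<\dots<z_d$ in $(0,1]$;
- $|\rho|\le\alpha$ on $F$;
- $|\rho|$ reaches the value $\alpha$ between any two consecutive roots.

Note that $|F|\ge d$. If $|F|>d$, apply (A) with $t=d+1$ and let $\alpha$ be the minimum value. If $|F|=d$, let $\rho$ vanish on $F$ and take $\alpha$ sufficiently small.

By the intermediate value theorem, every $w\in(-\alpha,\alpha)$ has $d$ preimages in $(0,\infty)$. Hence the complex preimage $E=\rho^{-1}(I_\alpha)$ is a finite union of intervals in $(0,\infty)$, and it contains $F$. By (G2),

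$$
G_E(0,\infty)=\frac hd,\qquad\text{where } h=G_{I_\alpha}(1,\infty)=\operatorname{arccosh}(1/\alpha)>1. \tag{3.4}
$$

Let $U_b$ consist of the points of $(0,1)\setminus E$ that have exactly $b$ roots of $\rho$ to their left. The function $|\rho|$ is unimodal between consecutive roots and monotone outside $[z_1,z_d]$. So each $U_b$ is an open interval.

**Step 2: the Green function on the intervals.** We claim that

$$
G_E(0,\theta)\le\frac hb\quad(\theta\in U_b,\ b\ge1),\qquad
G_E(0,\theta)\le h+\log\frac1\theta\quad(\theta\in U_0). \tag{3.5}
$$

For $\theta\in U_b$ with $b\ge1$, consider

$$
\tilde\rho(z)=\prod_{i=1}^b\frac{1-z/z_i}{1-z/\theta}.
$$

This rational function has degree $b$, its only pole is $\theta$, and $\tilde\rho(0)=1$. For $0\le z<\theta$ we have

$$
\rho(z)=\tilde\rho(z)\,(1-z/\theta)^b\prod_{i>b}(1-z/z_i),
$$

and the factor multiplying $\tilde\rho(z)$ lies in $(0,1]$. Thus $\tilde\rho$ has the sign of $\rho$ on $[0,\theta)$, and $|\tilde\rho|\ge|\rho|$ there.

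In particular, $|\tilde\rho|$ reaches $\alpha$ between consecutive roots, and it tends to infinity at $\theta$. Every $w\in(-\alpha,\alpha)$ therefore has all its $b$ preimages under $\tilde\rho$ in $(0,\theta)$. It follows that $\tilde E=\tilde\rho^{-1}(I_\alpha)$ lies in $(0,\theta)$. Then $|\tilde\rho|\ge|\rho|$ gives $\tilde E\subset E$. By (G1) and (G2),

$$
G_E(0,\theta)\le G_{\tilde E}(0,\theta)=h/b .
$$

For $\theta\in U_0$, put $y=\rho(\theta)$. Then $\alpha<y\le1-\theta/z_1\le1-\theta$. The function $\psi(y)=\alpha/(y+\sqrt{y^2-\alpha^2})$ maps the complement of $I_\alpha$ conformally onto the unit disc, and $\psi(1)=\exp(-h)$. Since $y\psi(y)$ decreases for $y>\alpha$,

$$
\psi(y)-\psi(1)\ge\psi(1)\frac{1-y}{y}\ge\theta\exp(-h).
$$

By (G2),

$$
G_E(0,\theta)\le G_{I_\alpha}(1,y)=\log\frac{1-\psi(1)\psi(y)}{\psi(y)-\psi(1)}\le h+\log\frac1\theta .
$$

This proves (3.5).

**Step 3: averaging.** We may assume $t=|\Theta|\ge2$. Write $\omega=\omega(\Theta)$. For $|w|<\omega$, the polynomial $q_\Theta-w$ has exactly one root between each two consecutive points of $\Theta$, and no other roots. Its roots therefore lie in $(1/\kappa,1)$, and at most $|\Theta\cap U_b|+1$ of them lie in $U_b$. Now (G3), (3.4) and (3.5) give

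$$
\log(1-w)\ge\int\log|q_\Theta-w|\,d\nu+\frac{(t-1)h}{d}-(h+\log\kappa)\big(|\Theta\cap U_0|+1\big)-h\sum_{b=1}^d\frac{|\Theta\cap U_b|+1}{b}.
$$

Set $w=\omega\cos\varphi$ and average over $\varphi\in(0,\pi)$. The left side has average at most $0$, by concavity. The integral has average at least $\log(\omega/2)$, by (G4). Multiplying by $d/h$ and using $h>1$ gives (3.3). $\square$

**Theorem 3.3.** *Suppose that Assumption 2.1 holds, and let $1\le K\le n$ and $k\ge K$. Run Algorithm 1 $k$ times, starting from $H_0=\xi^{-1}I$ and passing the matrix $H$ from each run to the next. The starting points and right-hand sides are arbitrary, and all tolerances are at least $\tau$. Then the total number of steps is at most*

$$
\frac{2k}{K}\,\mathcal C_K\Big(\log\frac1\tau+13\log\kappa+14\Big).
$$

*Proof.* Let $\Gamma_j$ be a pile with the smallest value of $\operatorname{cg}$. Put $F=\xi^{-1}\Gamma_j\cup\{1\}$ and $d=\operatorname{cg}(F)$. Multiplying a polynomial by $1-z$ shows that

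$$
d\le\operatorname{cg}(\Gamma_j)+1\le2\mathcal C_K/K .
$$

The polynomial $(1-z)^{\lfloor\kappa\rfloor}$ is at most $1/2$ on $[1/\kappa,1]$, so also $d\le\kappa$.

Take the intervals $U_b$ of Lemma 3.2. Any $K$ consecutive eigenvalues of $M$ include a member of $\Gamma_j$, and $U_b$ avoids $F$. Hence $\#(M/\xi,U_b)\le K-1$.

The matrix $W$ at the start of the first run is $M/\xi$. Let $\Theta_i$ be the set that Lemma 3.1 assigns to run $i$, omitting runs with no steps. Summing (3.1) over the runs gives

$$
\sum_i\big(|\Theta_i\cap U_b|+1\big)\le K-1+4k+k\le6k\qquad(b=0,\dots,d).
$$

Run $i$ takes $|\Theta_i|$ steps, and $\omega(\Theta_i)>\tau/\kappa$. Summing (3.3) yields

$$
\sum_i|\Theta_i|\le k+kd\Big[\log\frac{2\kappa}{\tau}+6(1+\log\kappa)+6(1+\log d)\Big]\le kd\Big(\log\frac1\tau+13\log\kappa+14\Big).\qquad\square
$$

### 3.3 Global convergence of Algorithm 2

**Assumption 3.4.** Problem (1.1) has a KKT point $(x^*,y^*,\lambda^*)$, that is, $y^*=Ax^*$, $A^\top\lambda^*=0$ and $-\lambda^*\in\partial g(y^*)$.

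We use the Douglas–Rachford form of ADMM [8]. Let $P$ be the orthogonal projector onto the range of $A$, and define

$$
S=2\operatorname{prox}_{g/\beta}-I,\qquad D=\tfrac12\big(I+(2P-I)S\big).
$$

The map $S$ is nonexpansive and $D$ is firmly nonexpansive. The point $z^*=y^*-\lambda^*/\beta$ satisfies $Dz^*=z^*$ and $PSz^*=y^*$.

Put $z^k=y^k-\lambda^k/\beta$. Then $y^k=\operatorname{prox}_{g/\beta}(z^k)$ and $Sz^k=y^k+\lambda^k/\beta$. Algorithm 2 becomes

$$
Ax^{k+1}=PSz^k+\zeta^k,\qquad z^{k+1}=Dz^k+\zeta^k, \tag{3.6}
$$

where $\zeta^k$ is the error of the $x$-update. By (2.2a),

$$
\|\zeta^k\|\le\tau_k\|Ax^k-PSz^k\|\le\tau_k\big(\|Ax^k-y^*\|+\|z^k-z^*\|\big). \tag{3.7}
$$

The exact ADMM is the case $\zeta^k=0$. We denote its iterates from the same starting point by hats, and we put $R=\max\{\|Ax^0-y^*\|,\|z^0-z^*\|\}$.

**Theorem 3.5.** *Suppose that Assumptions 2.1 and 3.4 hold. Let $0<\epsilon\le1$ and $\tau_k=\epsilon/(10(k+1)^2)$. Then Algorithm 2 converges to a KKT point, and for all $k\ge1$,*

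$$
\max\big\{\|Ax^k-A\hat x^k\|,\ \|y^k-\hat y^k\|,\ \beta^{-1}\|\lambda^k-\hat\lambda^k\|\big\}\le\epsilon R. \tag{3.8}
$$

*For every $K\le n$, its first $K$ iterations use $O(\mathcal C_K\log(2\kappa K/\epsilon))$ multiplications by $A$ or $A^\top$. The implied constant is absolute.*

*Proof.* We show by induction that $\|z^k-z^*\|\le2R$ and $\|Ax^k-y^*\|\le3R$. If these bounds hold up to index $k$, then (3.7) gives

$$
\sum_{i\le k}\|\zeta^i\|\le5R\sum_{i\ge0}\tau_i\le\epsilon R .
$$

By (3.6) and nonexpansiveness, they then hold for $k+1$.

Comparing (3.6) with the exact iteration bounds both $\|z^k-\hat z^k\|$ and $\|Ax^k-A\hat x^k\|$ by $\sum_{i<k}\|\zeta^i\|\le\epsilon R$. Since $\operatorname{prox}_{g/\beta}$ and $I-\operatorname{prox}_{g/\beta}$ are nonexpansive, (3.8) follows.

An iteration of a firmly nonexpansive map with summable errors converges to a fixed point, if one exists [8]. So $z^k$ converges, and with it $y^k$, $\lambda^k$ and $x^k$. The limit satisfies $Ax=y=P(y+\lambda/\beta)$ and $-\lambda\in\partial g(y)$, which are the KKT conditions.

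Outside the BFGS steps, each iteration needs $O(1)$ multiplications. The count now follows from Theorem 3.3 with $k=K$ and $\tau=\epsilon/(10K^2)$, together with $\mathcal C_K\ge K$. $\square$

## 4 Optimality for a weighted least squares model

We now bound the cost of every deterministic method from below. A method knows $g$ and $\Gamma$ completely and may perform any computation. It accesses $A$ only through calls $(v,u)\mapsto(Av,A^\top u)$.

The hard instances are the following case of Problem 1, where $0<\mu\le1/2$ and $c$ is the first coordinate vector:

$$
\text{minimize}\quad\phi(x)=\tfrac12\|A_1x-c\|^2+\tfrac\mu2\|A_2x\|^2 . \tag{4.1}
$$

### 4.1 Construction of the hard instance

We turn each pile into a bidiagonal block that passes a signal slowly but with little loss. We then join the blocks in series. Slow paths of this kind appear in lower bounds for decentralized optimization [24]. Here they must be built from a prescribed spectrum, for which we use the classical persymmetric Jacobi matrix [6].

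**Lemma 4.1.** *Let $F\subset(0,\infty)$ be finite and nonempty, and let $t=\operatorname{cg}(F)$. There is a lower bidiagonal matrix $C\in\mathbb R^{(t+1)\times t}$ such that $C^\top C$ has $t$ distinct eigenvalues, all in $F$, and*

$$
\operatorname{range}(C)=\{(a,\eta,b)\in\mathbb R\times\mathbb R^{t-1}\times\mathbb R\mid a-b+w^\top\eta=0\}
$$

*for some vector $w$ with $\|w\|<1$.*

*Proof.* By (A) and the minimality of $t$, there is a set $\Theta=\{\theta_1<\dots<\theta_t\}\subset F$ with $\omega=\omega(\Theta)>1/2$. Put $\theta_0=0$ and define the weights

$$
\pi_0=\frac{\omega}{1+\omega},\qquad \pi_i=\pi_0|\ell_i(0)|\quad(1\le i\le t).
$$

They sum to one. Let $p_0=1,p_1,\dots,p_t$ be the orthonormal polynomials of the measure $\sum_i\pi_i\delta_{\theta_i}$. For $\deg p<t$,

$$
\sum_{i=0}^t\pi_i(-1)^ip(\theta_i)=\pi_0\Big(p(0)-\sum_{i=1}^t\ell_i(0)p(\theta_i)\Big)=0 .
$$

The function $\theta_i\mapsto(-1)^i$ has unit norm, so it equals $\pm p_t$ on the support. In particular $|p_t(0)|=1$.

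The Jacobi matrix $J$ of this measure is tridiagonal of order $t+1$, with spectrum $\{0\}\cup\Theta$. Its kernel is spanned by $(p_0(0),\dots,p_t(0))=(1,w,\pm1)$, whose squared norm is $1/\pi_0<3$. Thus $\|w\|<1$.

The last entry of the kernel vector is nonzero, so the leading $t\times t$ block of $J$ is positive definite. Cholesky factorization gives $J=CC^\top$ with $C$ lower bidiagonal of size $(t+1)\times t$. Then $C^\top C$ has spectrum $\Theta$, and the range of $C$ is the orthogonal complement of the kernel vector. Change the sign of the last row of $C$ if necessary. $\square$

**Lemma 4.2.** *Let $\Gamma$ be any list of $n$ positive numbers, and let $1\le K\le n$, $m\ge4n$ and $0<\mu\le1/2$. Consider a deterministic method that makes at most $q$ calls, where $q<\mathcal C_K/2-1$. There are $A_1\in\mathbb R^{2n\times n}$ and $A_2\in\mathbb R^{(m-2n)\times n}$ such that $A_1^\top A_1+A_2^\top A_2$ has spectrum $\Gamma$ and the output $\tilde x$ of the method satisfies*

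$$
\phi(\tilde x)-\min\phi\ge\tfrac\mu2\exp(-16K\sqrt\mu).
$$

*Proof.* **Step 1: the matrix.** Apply Lemma 4.1 to each pile $\Gamma_j$, obtaining $C_j$ and $w_j$. Let $L=\mathcal C_K$, and split the first $L$ variables into consecutive groups $x^{(j)}$ of size $\operatorname{cg}(\Gamma_j)$. Write $C_jx^{(j)}=(a_j,\eta_j,b_j)$. We regard these entries as linear forms in $x$.

The rows of $A_1$ are, in this order:

- the form $a_1$;
- the entries of all $\eta_j$;
- the forms $(b_j-a_{j+1})/\sqrt2$ for $j<K$;
- one row $\sqrt\gamma\,x_i$ for each $i>L$, where $\gamma$ runs through the $n-L$ unused eigenvalues;
- $n$ zero rows.

The rows of $A_2$ are the forms $(b_j+a_{j+1})/\sqrt2$ for $j<K$, the form $b_K$, and at least $n$ zero rows.

The stacked matrix $A$ arises from a block diagonal matrix by orthogonal row operations and the addition of zero rows. Hence $A^\top A$ has spectrum $\Gamma$. Each row involves at most two variables, and they are consecutive. The form $b_K$ involves only $x_L$.

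**Step 2: the solution reaches the last block.** Put $v_0=1$ and $(v_1,\dots,v_{2K})=(a_1,b_1,\dots,a_K,b_K)$. Minimize $\phi$ over the $\eta_j$ and the variables $x_i$ with $i>L$. Lemma 4.1 and the identity

$$
\tfrac12(b-a)^2+\tfrac\mu2(b+a)^2=\tfrac{1-\mu}2(b-a)^2+\mu(a^2+b^2)
$$

leave the function

$$
\frac12\sum_{i=1}^{2K}\frac{(v_{i-1}-v_i)^2}{R_i}+\frac\mu2\sum_{i=2}^{2K}v_i^2 .
$$

Here $R_1=1$, $R_{2j}=\|w_j\|^2$, and $R_{2j+1}=2/(1-\mu)$ for $1\le j<K$. All $R_i$ lie in $[0,4]$. A term with $R_i=0$ stands for the constraint $v_{i-1}=v_i$.

At the minimizer there are numbers $f_1,\dots,f_{2K}$ and $f_{2K+1}=0$ with

$$
v_{i-1}=v_i+R_if_i\quad(i\ge1),\qquad f_i=f_{i+1}+\mu v_i\quad(i\ge2),\qquad f_1=f_2 .
$$

Solving backwards shows that all $v_i$ and $f_i$ are nonnegative multiples of $v_{2K}$. Since $v_0=1$, they are all nonnegative.

Put $\sigma=\sqrt\mu$ and $Z_i=v_i+2f_{i+1}/\sigma$. Then

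$$
Z_{i-1}\le v_i+(4+2/\sigma)f_i\le(1+2\sigma)(v_i+2f_i/\sigma)\le(1+2\sigma)^2Z_i .
$$

Since $Z_0\ge1$ and $Z_{2K}=v_{2K}$, the minimizer $x^*$ has $b_K(x^*)\ge\exp(-8K\sigma)$. Therefore every $x$ with $x_L=0$ satisfies

$$
\phi(x)-\phi(x^*)\ge\tfrac\mu2\|A_2(x-x^*)\|^2\ge\tfrac\mu2\exp(-16K\sigma). \tag{4.2}
$$

**Step 3: hiding the coordinates.** We use the rotation argument of Chou [4] and Nemirovsky [20]. Let $X_i\subset\mathbb R^n$ be spanned by the first $i$ coordinate vectors. Let $Y_i\subset\mathbb R^m$ be spanned by the coordinate vectors of the rows involving one of $x_1,\dots,x_i$, together with those of the first $i$ zero rows in each of the two blocks. For $i<L$,

$$
AX_i\subset Y_i,\qquad A^\top Y_i\subset X_{i+1}.
$$

Consider the matrices $UAV^\top$, where $V$ and $U=U_1\oplus U_2$ are orthogonal and $U_1c=c$. They have the same singular values as $A$, and they define the same problem (4.1) in the variable $V^\top x$.

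We claim that, for each $k\le q$, we can choose $U$ and $V$ so that the queries and answers of the first $k$ calls lie in $VX_{2k+1}$ or $UY_{2k+1}$, according to their dimension. This is trivial for $k=0$.

Assume it for some $k<q$, and let $(v,u)$ be the next query. Changing $V$ on $X_{2k+1}^\perp$ and $U$ on $Y_{2k+1}^\perp$ does not affect the earlier answers, nor the identity $U_1c=c$. Change $V$ there so that $v\in VX_{2k+2}$. Change $U_1$ and $U_2$ there so that $u\in UY_{2k+2}$. This is possible because $Y_{2k+2}$ contains a new zero row in each block. The new answers lie in $UY_{2k+2}$ and $VX_{2k+3}$, which proves the claim.

One last change of $V$ puts the output in $VX_{2q+2}$. Since $2q+2<L$, the $L$-th coordinate of $V^\top\tilde x$ vanishes, and (4.2) applies. $\square$

### 4.2 The optimal complexity for each spectrum

Fix $\Gamma$ and $m\ge4n$. Consider all problems (1.1) in which $A^\top A$ has spectrum $\Gamma$, and $g$ is $\mu$-strongly convex with a $1$-Lipschitz gradient. Let $\mathcal N(\Gamma,\mu,\epsilon)$ be the least number of calls with which a deterministic method always finds $x$ satisfying

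$$
g(Ax)-\min_{x'}g(Ax')\le\epsilon\,\big(g(0)-\min g\big). \tag{4.3}
$$

**Theorem 4.3.** *Let $0<\mu\le0.01$, $0<\epsilon\le\mu^2$ and $\kappa=\gamma_n/\gamma_1$. Suppose that*

$$
K=\Big\lfloor\frac{\log(1/\epsilon)}{33\sqrt\mu}\Big\rfloor\le n .
$$

*Then, with an absolute constant $c_0$,*

$$
\tfrac12\,\mathcal C_K-1\ \le\ \mathcal N(\Gamma,\mu,\epsilon)\ \le\ c_0\,\mathcal C_K\log(\kappa/\mu).
$$

*The lower bound holds already for the problems (4.1). The upper bound is attained by Algorithm 2 with $x^0=0$, $z^0=0$, $\xi=\gamma_n$, $\beta=\sqrt\mu$ and $\tau_k=\sqrt\mu/10$. With this $\beta$ and starting point, both Algorithm 2 and the exact ADMM reach (4.3) within $99K$ iterations.*

*Proof.* The assumptions give $K\ge2$. For (4.1) we have $g(0)-\min g=1/2$, and

$$
\mu\exp(-16K\sqrt\mu)\ge\mu\epsilon^{16/33}>\mu\sqrt\epsilon\ge\epsilon .
$$

So the lower bound follows from Lemma 4.2.

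For the upper bound, put $\sigma=\sqrt\mu\le0.1$. With $\beta=\sigma$, the map $S$ is Lipschitz with constant $(1-\sigma)/(1+\sigma)$ [11, Theorem 1]. Hence $D$ is Lipschitz with constant $1/(1+\sigma)\le1-0.9\sigma$. We claim that

$$
\|z^k-z^*\|\le R_k,\qquad\|Ax^k-y^*\|\le2R_k,\qquad\text{where }R_k=(1-\sigma/2)^kR .
$$

If this holds for $k$, then (3.7) gives $\|\zeta^k\|\le0.3\sigma R_k$. By (3.6),

$$
\|z^{k+1}-z^*\|\le(1-0.6\sigma)R_k\le R_{k+1},\qquad\|Ax^{k+1}-y^*\|\le1.03R_k\le2R_{k+1}.
$$

The same argument covers the exact ADMM.

Let $\Delta=g(0)-\min g$. The gradient $\nabla g(y^*)=-\lambda^*$ is orthogonal to the range of $A$. Strong convexity thus gives $\mu\|y^*\|^2\le2\Delta$, and smoothness gives $\|\lambda^*\|^2\le2\Delta$. Hence

$$
R^2=\|y^*\|^2+\|\lambda^*\|^2/\mu\le4\Delta/\mu,
$$

and

$$
g(Ax^k)-g(y^*)\le\tfrac12\|Ax^k-y^*\|^2\le(8\Delta/\mu)\exp(-\sigma k).
$$

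For $k=99K\ge66(K+1)\ge2\log(1/\epsilon)/\sigma$, the right side is at most $8\Delta\epsilon^2/\mu\le\epsilon\Delta$. Theorem 3.3 with $k=99K$ and $\tau=\sigma/10$ bounds the number of calls. $\square$

**Remark 4.4.** Every $K$ with $2\le K\le n$ occurs in Theorem 4.3 with $\epsilon=\mu^2\ge(4K+4)^{-4}$. Thus matching $O(K)$ exact ADMM iterations to polynomial accuracy requires $\mathcal C_K/2-1$ calls in the worst case, which Theorem 3.5 meets up to a factor $O(\log(\kappa K))$. If instead the integer $K$ of Theorem 4.3 exceeds $n$, then $n/2-1\le\mathcal N\le n$. This follows from Lemma 4.2 with $n$ piles and from reading all columns of $A$.

### 4.3 Examples

**Example 4.5 (earlier types of bounds).** For every integer $0\le r<n$,

$$
\mathcal C_K\le\min\Big\{n,\ \ K\operatorname{cg}(\Gamma),\ \ r+K\big\lceil\sqrt{\gamma_{n-r}/\gamma_1}\,\big\rceil\Big\}. \tag{4.4}
$$

For the last term, take the Chebyshev polynomial for $[\gamma_1,\gamma_{n-r}]$ on each pile, and add a root at each of the $r$ largest eigenvalues that the pile contains. The three terms correspond to forming $M$, restarting conjugate gradients at each iteration, and deflating the large eigenvalues. Up to the logarithmic factor, Algorithm 2 matches all three without being told which one applies.

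**Example 4.6 (multiplicities matter).** Let $\Theta$ consist of the $d+1$ extreme points of the Chebyshev polynomial of degree $d\ge2$ on $[1,4d^2]$. Then

$$
\omega(\Theta)^{-1}=\cosh\Big(d\log\frac{2d+1}{2d-1}\Big)\le\frac53,
$$

so $\operatorname{cg}(\Theta)=d+1$. Take $K=d$ and $n=d(d+1)$, and compare two spectra supported on $\Theta$.

- If every point has multiplicity $d$, each pile equals $\Theta$ and $\mathcal C_K=d(d+1)$. Learning brings no worst-case gain over restarted conjugate gradients.
- If the interior points are simple and the two endpoints share the remaining multiplicity as evenly as possible, each pile has at most three distinct points. Then $\mathcal C_K\le3d$, although every term on the right of (4.4) is at least of order $d^2$.

The two spectra have the same dimension, the same condition number and the same distinct eigenvalues. Yet $d$ exact ADMM iterations cost $\Omega(d^2)$ products in the worst case for the first, and Algorithm 2 follows them with $O(d\log(d/\epsilon))$ products for the second.

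## 5 Conclusions

For each spectrum of $A^\top A$, the number $\mathcal C_K$ determines the deterministic worst-case cost of matching $K$ exact ADMM iterations, up to one logarithmic factor. The BFGS update of Gu and Yamashita attains this cost when it is combined with exact line searches and a residual test. Their observation that BFGS can keep pace with the exact ADMM therefore has a precise scope. A deterministic method with a bounded number of products per iteration can do so for all objectives only if $\mathcal C_K=O(K)$. When that condition holds, a logarithmic number of BFGS steps per iteration suffices on average.

We have not determined whether the logarithmic factor can be removed, or whether the lower bound extends to randomized methods for every spectrum. Rounding errors and limited memory are also outside the present analysis.
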